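# Asymptotically Exact Inference for Treatment Effects Under Markovian Nonstationarity via the Ordinary t-Test

Claude

*Autonomous unpublished manuscript*

## Abstract

Confidence intervals for experiments on dynamic systems typically either restrict how the treatment effect varies over time or settle for a conservative variance. We show that neither is needed once the estimator corrects for carryover. We consider one trajectory of a balanced Bernoulli experiment in a uniformly mixing Markov system with bounded, noisy rewards, whose kernels may change arbitrarily at every step. We study all estimators that weight each reward by a mean-zero function of recent assignments, subject to a growth condition on the window and kurtosis of the weights.

The variance of such an estimator can be estimated uniformly consistently if and only if the share of weight at each fixed lag vanishes. Every asymptotically unbiased estimator of the global average treatment effect (GATE) in this class has that property, and no fixed-window estimator has it. When it holds, the ordinary i.i.d. t-statistic of the weighted returns, centered at the estimator's mean, is asymptotically standard normal. This gives GATE intervals with asymptotically exact coverage that use neither the states nor the mixing rate.

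For the truncated policy gradient estimator, we determine the required window in terms of the mixing time, up to a squared logarithm. We also show that its interval for the policy gradient has the minimax order of length, $\log T/\sqrt T$. Under further growth and stability conditions, a modified standard error extends exactness to estimators with predictive baselines.

## 1 Introduction

A platform that runs an A/B test needs a standard error as much as a point estimate. In a marketplace or a service system, two features make the standard error hard to obtain. An assignment changes the state that later users encounter, so observations are dependent. The environment also changes, so a fluctuation in the data may be noise or a real change in the effect. Only noise contributes to the variance, and a single trajectory cannot in general separate the two. This is the time-series form of the obstacle found by Neyman (1923).

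Johari, Peng and Xing (2025) model such experiments by a Markov system with time-varying kernels. Their truncated policy gradient (TPG) estimator credits each assignment with its *return*, the sum of the current reward and the next $k$ rewards. There are two existing routes to inference in this setting.

- **Restrict the nonstationarity.** Johari et al. prove that a heteroskedasticity- and autocorrelation-consistent (HAC) variance estimator works for fixed $k$, provided the per-period effects are asymptotically constant. An effect that differs between day and night violates this condition.
- **Accept a conservative variance.** Recent work allows time-varying effects and estimates an upper bound on the variance (ATPG, 2026; Park and Wager, 2026; Yap, 2026).

For TPG, both routes hold $k$ fixed, so the intervals cover the mean of a biased estimator. Removing the bias requires a growing window, which appears to make the dependence worse.

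We find that a growing window removes the obstacle. Because the system mixes, the effect of an assignment lies at short lags. Noise enters at every lag in the window, and the long lags come to dominate the variance. There the summands have mean nearly zero and are nearly uncorrelated, whatever the environment does.

Our results assume uniform mixing, bounded rewards with nondegenerate noise, and a growth condition on the weights.

- **Characterization.** A weighting estimator has a consistently estimable variance exactly when its weight escapes to long lags. In that case the i.i.d. formula is consistent and the t-statistic is asymptotically normal (Theorems 1 and 2). Every asymptotically unbiased weighting estimator qualifies (Corollary 1).
- **Intervals for the GATE.** Importance-weighted returns give intervals whose coverage of the GATE tends to the nominal level, uniformly over kernel sequences and for treatments of any strength (Corollary 2).
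- **Sharpness for TPG.** A window with $k/\log^2k\gg t_{\rm mix}$ suffices, and $k\gg t_{\rm mix}$ is necessary for any method (Theorem 3). For a fixed mixing rate, no valid interval for the policy gradient has a smaller order of worst-case length, even if it uses the states (Theorem 4).
- **Predictive baselines.** Exactness survives the subtraction of predicted returns, under quantitative conditions on the weights. The predictor must have a finite window or, more generally, a variance estimate that stabilizes (Theorem 5).

### 1.1 Related Literature

**Markovian interference.** The model and the TPG estimator are due to Johari et al. (2025), building on Farias et al. (2022). Hu and Wager (2023) introduce partial-history importance weighting for time-homogeneous systems. The closest subsequent work is ATPG (2026), which adds predictive baselines of the kind studied by Lai and Wager (2026). It proves a central limit theorem for fixed windows and gives conservative variance estimators. Theorem 2 shows that for fixed windows the variance is not consistently estimable, already without a baseline.

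**Variance estimation with heterogeneous effects.** Bojinov and Shephard (2019) use variance bounds for fixed-lag effects. Hu and Wager (2022) find an unidentifiable term in the variance of switchback estimators. Park and Wager (2026) and Yap (2026) give general conservative methods, and Chan (2022) obtains consistency for sufficiently regular mean functions. We place no restriction on how the means vary.

**When dependence can be ignored.** Two earlier phenomena are close in spirit. Montiel Olea and Plagborg-Møller (2021) show that lag-augmented local projections in linear autoregressions need no HAC correction. Robinson (1983) shows that kernel estimators for mixing data have the same limiting variance as for independent data. Our proofs use the coupling view of dependence in Wu (2005) and the martingale decomposition of Gordin (1969).

### 1.2 Organization

Section 2 gives the model. Section 3 states the main results, and Section 4 explains the argument. Section 5 treats the TPG estimator, and Section 6 treats baselines. All proofs are in the appendices.

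## 2 Preliminaries

### 2.1 Notation

We write $\|\cdot\|_p$ for the $L^p$ norm, $\operatorname{sd}$ for standard deviation, and $\Phi$ for the standard normal distribution function. Let $z=\Phi^{-1}(1-\alpha/2)$. Positive constants $c,C$ may change from line to line. Throughout, $T\ge3$.

### 2.2 A dynamic model of treatment

At time $t=1,\dots,T$ the system is in a state $X_t$ from a finite set and receives an assignment $Z_t\in\{0,1\}$. It then moves to $X_{t+1}\sim P^t_{Z_t}(X_t,\cdot)$. The reward $Y_t$ has law $R(\cdot\mid X_t,Z_t)$ and is conditionally independent of everything else given $(X_t,Z_t)$. The law of $X_1$ is arbitrary.

**Assumption 1 (Mixing time).** For some $\gamma\in(0,1)$, any two rows of each matrix $P_0^t$ or $P_1^t$ are within total variation distance $\gamma$. We put $t_{\rm mix}=1/(1-\gamma)$.

**Assumption 2 (Rewards).** $|Y_t|\le1$ and $\operatorname{Var}(Y_t\mid X_t,Z_t)\ge\sigma^2$, where $0<\sigma^2\le3/4$.

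Assumption 1 is equivalent to the mixing assumption of Johari et al. The noise condition replaces their assumption of a positive limiting variance.

Let $\mathcal M=\mathcal M(\gamma,\sigma)$ be the class of all systems satisfying both assumptions, on any finite state space. Kernels at different times need not be related.

### 2.3 Estimands and experimental design

Let $J(\theta)$ be the expected average reward when assignments are i.i.d. Bernoulli$(\theta)$. The estimands are the GATE $\tau=J(1)-J(0)$ and the policy gradient $J'(1/2)$. The experiment uses $\theta=1/2$, so $s_t=2Z_t-1$ are independent uniform signs. The kernel deviation is
$$\delta=\max_{t,x}\|P_1^t(x,\cdot)-P_0^t(x,\cdot)\|_{\rm TV}.$$

## 3 Inference under nonstationarity

**Weighting estimators.** A *weight* with window $k$ is a nonzero list $w=(w_0,\dots,w_k)$ of functions $w_j:\{\pm1\}^j\to\mathbb R$, where $w_0$ is a constant. We set $w_j=0$ for $j>k$. Define the returns and the estimator by
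$$
G_u=\sum_{j=0}^{\min(k,T-u)}w_j(s_{u+1},\dots,s_{u+j})\,Y_{u+j},\qquad \widehat\tau_w=\frac1T\sum_{u=1}^Ts_uG_u .
$$
Grouping by reward gives $\widehat\tau_w=T^{-1}\sum_tW_tY_t$, where
$$
W_t=\sum_{j=0}^{\min(k,t-1)}s_{t-j}\,w_j(s_{t-j+1},\dots,s_t). \tag{1}
$$
Every mean-zero function of the last $k+1$ assignments has a unique expansion of this form, obtained by grouping its monomials by their earliest sign.

Let $W$ denote the full-window sum in (1). Its terms are martingale differences in $j$, so
$$\|w\|^2:=\mathbb EW^2=\sum_j\|w_j\|_2^2 .$$
Let $K=\mathbb EW^4/\|w\|^4$ be its kurtosis. There are two main examples.

- The TPG estimator has $w_j=2$, so $\|w\|^2=4(k+1)$ and $K\le3$. The case $k=0$ is the Horvitz–Thompson difference in means.
- Partial-history importance weighting has $W=\prod_{i=0}^k(1+s_{t-i})-\prod_{i=0}^k(1-s_{t-i})$. Here $w_0=2$, and for $j\ge1$, $w_j$ equals $2^j$ when all its arguments agree and zero otherwise. Thus $\|w\|^2=2^{k+2}$ and $K=2^k$.

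**The ordinary standard error.** We treat the overlapping summands $s_uG_u$ as if they were i.i.d.:
$$
\widehat\sigma^2=\frac1{T^2}\sum_{u=1}^T(s_uG_u-\widehat\tau_w)^2 .
$$
Two quantities govern the accuracy of this formula. With $\lambda=2\gamma/(1+\gamma)<1$, define
$$
\kappa=\sum_{j=0}^k\sqrt{j+1}\,\lambda^{j/2}\,\frac{\|w_j\|_2}{\|w\|},\qquad 
\eta=\frac{(k+t_{\rm mix}\log T)^4K}{T}.
$$
The first measures the share of weight at short lags. The second is small when the experiment is long relative to the window and kurtosis.

**Theorem 1 (Calibration of the t-statistic).** There is $C=C(\gamma,\sigma)$ such that, for every system in $\mathcal M$ and every weight with $\eta\le1/2$,
$$
\sup_x\left|\mathbb P\big(\widehat\tau_w-\mathbb E\widehat\tau_w\le x\widehat\sigma\big)-\Phi(x)\right|\le C(\kappa+\eta^{1/3}).
$$
Moreover, with probability at least $1-C\eta^{1/3}$,
$$\left|\frac{\widehat\sigma^2}{\operatorname{Var}(\widehat\tau_w)}-1\right|\le C(\kappa+\eta^{1/3}).$$

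The next result shows that when this formula fails, every other formula fails too. Call a variance estimator $\widehat v$ *uniformly consistent* if $\widehat v/\operatorname{Var}(\widehat\tau_w)\to1$ in probability, uniformly over $\mathcal M$.

**Theorem 2 (Characterization).** Fix $\gamma$ and $\sigma$. For a sequence of weights indexed by $T$ with $\eta\to0$, the following are equivalent.

1. Some function of the full trajectory $(X_t,Z_t,Y_t)_{t\le T}$ is a uniformly consistent variance estimator.
2. The ordinary estimator $\widehat\sigma^2$ is uniformly consistent.
3. For every fixed $j$, $\|w_j\|_2/\|w\|\to0$.

When they hold, $(\widehat\tau_w-\mathbb E\widehat\tau_w)/\widehat\sigma\Rightarrow\mathcal N(0,1)$ uniformly over $\mathcal M$.

Condition 3 fails whenever the window is bounded. It holds automatically for any estimator whose bias vanishes.

**Corollary 1 (Vanishing bias implies calibration).** Fix $\gamma$ and $\sigma$, and suppose $\eta\to0$. Suppose $\mathbb E\widehat\tau_w-\tau\to0$ for each fixed time-homogeneous system in $\mathcal M$. Then the conditions of Theorem 2 hold. The same is true with $J'(1/2)$ in place of $\tau$.

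The hypothesis concerns only time-homogeneous systems, while the conclusion holds for all kernel sequences. For the interval to cover the estimand, the bias must also be small relative to the standard error. This can be arranged for the GATE.

**Corollary 2 (Intervals for the GATE).** Fix $\gamma$ and $\sigma$. Use partial-history importance weights with
$$
2^k(\log T)^4/T\to0,\qquad (2/\gamma^2)^k/T\to\infty .
$$
Then
$$
\sup_{\mathcal M}\left|\mathbb P\big(|\widehat\tau_w-\tau|\le z\widehat\sigma\big)-(1-\alpha)\right|\to0,
$$
and the interval has expected length $O(\sqrt{2^k/T})$.

The choice $k=\lfloor\log_2(T/\log^5T)\rfloor$ meets both conditions for every $\gamma<1$, although its intervals shrink slowly. If $\gamma$ is known, the second ratio can diverge arbitrarily slowly. The length then comes within an arbitrarily slowly growing factor of $T^{-\log(1/\gamma)/\log(2/\gamma^2)}$, the error rate of Hu and Wager (2023) for time-homogeneous systems.

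**Remark 1.** The proof of Theorem 1 uses the noise condition only through the bound $\operatorname{Var}(\widehat\tau_w)\ge\sigma^2\|w\|^2/(2T)$. It therefore also covers noiseless rewards whenever that bound holds.

## 4 Restarted returns

Write
$$S=T\widehat\tau_w,\qquad V=\operatorname{Var}(S),\qquad \overline V=\sum_u\mathbb EG_u^2 .$$
Standard arguments for mixing sequences reduce Theorem 1 to a comparison of $V$ with $\overline V$.

**Proposition 1.** Suppose Assumptions 1 and 2 hold and $\eta\le1/2$. Then $V\ge\sigma^2T\|w\|^2/2$. Put
$$
e=\left|\overline V/V-1\right|+(\mathbb ES)^2/(TV).
$$
Both conclusions of Theorem 1 hold with $e$ in place of $\kappa$, and with $C$ depending only on $\sigma$.

The comparison rests on the following construction. For each $u$, restart the system from a fixed state at time $u+1$, and feed it the same later assignments and noise. Let $G_u^0$ be the return of this copy, with the lag-zero term omitted.

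For $u<v$, the sign $s_u$ is independent of $(G_u^0,s_v,G_v^0)$. Hence the variables $s_uG_u^0$ have mean zero and are exactly uncorrelated, however much their windows overlap. They are martingale differences in reversed time.

The copy soon merges with the real system, so $G_u-G_u^0$ involves only short lags. That difference carries the whole treatment effect but little of the variance.

**Proposition 2.** Under Assumption 1 and $|Y_t|\le1$, there is $C=C(\gamma)$ such that
$$
\left|\sqrt V-\sqrt{\overline V}\right|+\frac{|\mathbb ES|}{\sqrt T}\le C\kappa\sqrt T\,\|w\| .
$$

## 5 Inference via the truncated policy gradient estimator

**The required window.** The constant in Theorem 1 depends on the mixing time. For TPG, slow mixing can enlarge the short-lag part of the variance only by enlarging the long-lag part too. This gives a nearly sharp threshold.

**Theorem 3 (Window and mixing time).** Consider the TPG weights.

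(a) There is $C=C(\sigma)$ such that, for all $\gamma$, all $k\ge2$ and all systems in $\mathcal M(\gamma,\sigma)$,
$$
\sup_x\left|\mathbb P\big(\widehat\tau_w-\mathbb E\widehat\tau_w\le x\widehat\sigma\big)-\Phi(x)\right|\le C\left(\sqrt{\frac{t_{\rm mix}}k}\,\log k+\eta^{1/3}\right).
$$
If the right side tends to zero, with $k$ and $\gamma$ allowed to depend on $T$, then $\widehat\sigma^2$ is uniformly consistent.

(b) If $\eta\to0$ but $k/t_{\rm mix}\not\to\infty$, no function of the full trajectory is a uniformly consistent variance estimator.

The truncation bias decays as $\gamma^k$, and this factor also vanishes only when $k\gg t_{\rm mix}$. Up to the logarithm, the window that removes the truncation bias also makes the variance estimable.

**Optimal length.** One could make any variance estimable by adding enough artificial noise. The next result shows that the TPG interval loses nothing in worst-case order of length.

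**Theorem 4 (Exact coverage at the minimax length).** Fix $\gamma$, $\sigma$ and $\alpha\in(0,1/2)$.

(a) Use TPG with $k=\lceil\log T/\log(1/\gamma)\rceil$. The interval $\widehat\tau_w\pm z\widehat\sigma$ has length at most $C\log T/\sqrt T$. Its coverage of $J'(1/2)$ tends to $1-\alpha$ uniformly over $\mathcal M$. Its coverage of $\tau$ does so uniformly over the systems in $\mathcal M$ with $\delta\le T^{-1/4}$.

(b) Consider any interval computed from the full trajectory. Suppose it covers $J'(1/2)$ with probability at least $1-\alpha$ on every four-state system in $\mathcal M$ with $\delta\le T^{-1/3}$. For large $T$, its expected length is at least $c\log T/\sqrt T$ on one of these systems. The same holds for $\tau$.

Johari et al. show that the variance order $k^2/T$ of TPG is attained by constant rewards, a case that centering would repair. Part (b) shows that, for $k$ of order $\log T$, no method improves on the corresponding length under nonstationarity.

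## 6 Inference with predictive baselines

Let $f_u$ be a prediction of $G_u$ computed from the history before $Z_u$ is drawn, possibly including $X_u$. The augmented estimator
$$
\widehat\tau_{w,f}=\frac1T\sum_us_u(G_u-f_u)
$$
has the same mean as $\widehat\tau_w$. The baseline can depend on earlier signs, so the summands may now be correlated across the whole window.

We estimate these correlations after deleting the short lags, which leaves summands with mean nearly zero. For $0\le\ell<k$, let $\widetilde G_u$ be $G_u$ with the terms $j\le\ell$ removed, and set
$$
\psi_u=s_u(\widetilde G_u-f_u),\qquad \widehat\sigma_f^2=\frac1{T^2}\sum_{|u-v|\le k}\psi_u\psi_v .
$$

**Theorem 5 (Augmented estimators).** Fix $\gamma$ and $\sigma$, and take any sequence of systems in $\mathcal M$. Let $B$ bound $\sum_j\|w_j\|_4$ and every $\|f_u\|_4$. Suppose
$$
\frac{\ell}{\log(k+1)}\to\infty,\qquad \frac{\ell\sum_{j\le\ell}\|w_j\|_2^2}{\|w\|^2}\to0,\qquad \frac{k^6B^4}{T\|w\|^4}\to0. \tag{2}
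$$
Suppose also that one of the following holds.

(a) Each $f_u$ is a fixed function of $u$, $X_u$ and the observations in the preceding $k$ periods.

(b) $\widehat\sigma_f^2/v_T\to1$ in probability for some constants $v_T>0$.

Then $\widehat\sigma_f^2>0$ with probability tending to one, and
$$(\widehat\tau_{w,f}-\mathbb E\widehat\tau_w)/\widehat\sigma_f\Rightarrow\mathcal N(0,1).$$

For TPG with $|f_u|\le Ck$, condition (2) holds with $\ell=\lfloor k^{1/3}\rfloor$ whenever $k\to\infty$ and $k^8/T\to0$. The predictor need not be accurate. Under (b) it may be retrained during the experiment and have unlimited memory.

## 7 Conclusion

In a uniformly mixing system with bounded, noisy rewards, a weighting estimator that removes carryover bias must spread its weight over long lags. Subject to a growth condition, this makes its variance estimable under arbitrary nonstationarity, and the ordinary t-test is then asymptotically exact.

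The exactness is only asymptotic. For TPG our error bound decays as $k^{-1/2}$, so it says little about windows of a few periods, where conservative methods remain necessary. We have not treated data-dependent windows or state-dependent randomization.

## Appendix A. Notation and Technical Lemmas

We build the trajectory from independent inputs $\epsilon_0=X_1$ and $\epsilon_t=(s_t,U_t,(\xi_{t,y})_y)$. Here $U_t$ is uniform on $[0,1]$, the $\xi_{t,y}$ are standard exponentials, and all coordinates are independent. Set
$$
X_{t+1}=\arg\min_y\ \xi_{t,y}/P^t_{Z_t}(X_t,y),
$$
and let $Y_t$ be the $U_t$-quantile of $R(\cdot\mid X_t,Z_t)$. Put $\mathcal F_t=\sigma(\epsilon_0,\dots,\epsilon_t)$, so that $X_{t+1}$ is $\mathcal F_t$-measurable.

For $t\ge a\ge1$, let $X_t^{(a)}$ and $Y_t^{(a)}$ follow the same recursion started from a fixed state at time $a$. They are functions of $\epsilon_a,\dots,\epsilon_t$ only. The following coupling bound is known (Angel and Spinka, 2019).

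**Lemma 1 (Coupling).** Given all assignments, $(X_t,Y_t)\ne(X_t^{(a)},Y_t^{(a)})$ with probability at most $\lambda^{t-a}$. Also $\lambda\le\exp(-1/(2t_{\rm mix}))$.

*Proof.* Let $p,q$ be two rows at distance $d\le\gamma$. If $p_y,q_y>0$, both rows select $y$ with probability
$$
\Big(\sum_{y'}\max\{p_{y'}/p_y,\ q_{y'}/q_y\}\Big)^{-1}\ge\frac{\min(p_y,q_y)}{1+d}.
$$
Summing over $y$, the copies merge at each step with probability at least $(1-d)/(1+d)\ge1-\lambda$. Once merged, they stay together. Finally, $1-\lambda\ge(1-\gamma)/2$. ∎

**Lemma 2 (Local sums).** Suppose each $\zeta_u$ is a function of $X_a$ and $\epsilon_a,\dots,\epsilon_{u+j}$, where $a=\max(1,u-j)$. Then
$$
\operatorname{Var}\Big(\sum_u\zeta_u\Big)\le(4j+1+4t_{\rm mix})\sum_u\mathbb E\zeta_u^2 .
$$
Also, for every function $g$,
$$
\operatorname{Var}\big(\mathbb E[g(X_{t+1})\mid X_t]\big)\le\gamma\operatorname{Var}\big(g(X_{t+1})\big). \tag{3}
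$$

*Proof.* Let $P=(P_0^t+P_1^t)/2$, and let $P^*$ be the kernel of $X_t$ given $X_{t+1}$. The operator $PP^*$ is self-adjoint and positive on $L^2$ of the law of $X_t$. It contracts the oscillation of a function by the factor $\gamma$. Its eigenvalues on mean-zero functions are therefore at most $\gamma$, which proves (3).

Now iterate (3) and use the Markov property. For $b'>b$, an $\mathcal F_b$-measurable variable and a function of $(X_{b'},\epsilon_{b'},\epsilon_{b'+1},\dots)$ have absolute correlation at most $\gamma^{(b'-b-1)/2}$. Sum these bounds over pairs with $|u-v|>2j$, using $\sum_{i\ge0}\gamma^{i/2}\le2t_{\rm mix}$. Bound the remaining correlations by one. ∎

**Lemma 3 (Mixtures).** Along a subsequence of $T$, suppose $\mathcal M$ contains a system $0$ and a random system $\omega$ such that the trajectory law under $0$ is the mixture of the laws under $\omega$. Let $V_0,V_\omega$ be the variances of $S$, and let $\mu_\omega$ be its mean under $\omega$. If $\operatorname{Var}(\mu_\omega)\ge cV_0$ for a fixed $c>0$, then no variance estimator is uniformly consistent.

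*Proof.* By the law of total variance, $\mathbb EV_\omega\le(1-c)V_0$. By Markov's inequality, $V_\omega\le(1-c/2)V_0$ with probability at least $c/2$. Under the mixture, a uniformly consistent $\widehat v$ would satisfy both $T^2\widehat v/V_0\to1$ and $T^2\widehat v/V_\omega\to1$ in probability. This is a contradiction. ∎

## Appendix B. Proof of Theorems

### B.1 Proof of Theorem 1

By Cauchy–Schwarz, $\kappa\le C(\gamma)$. Proposition 2 and the bound $V\ge\sigma^2T\|w\|^2/2$ then give $e\le C\kappa$. Apply Proposition 1. ∎

### B.2 Proof of Theorem 2

Condition 3 implies $\kappa\to0$ by dominated convergence. Theorem 1 then gives condition 2 and asymptotic normality. Condition 2 trivially implies condition 1.

Suppose condition 3 fails. For a finite nonempty set $A$ of lags, let $\widehat w(A)$ be the coefficient of $\prod_{i\in A}s_{t-i}$ in $W$. Then
$$
\|w_j\|_2^2=\sum_{A:\ \max A=j}\widehat w(A)^2. \tag{4}
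$$
Hence some fixed $A$ satisfies $\widehat w(A)^2\ge c\|w\|^2$ along a subsequence. Let $j=\max A$.

*The systems.* The state consists of a register $(a_1,\dots,a_j)\in\{0,\pm1\}^j$, initially zero, and a sign $b$. With probability $\gamma$ the register becomes $(s_t,a_1,\dots,a_{j-1})$, and otherwise it is cleared. The reward is $\pm1$ with mean
$$
\tfrac12\,b\,\mathbf 1\{a_1\cdots a_j\ne0\}\prod_{i\in A}a_i,\qquad a_0:=s_t .
$$
In system $0$, the signs $b_t$ are i.i.d. uniform. In system $\omega\in\{\pm1\}^T$, they are deterministic, with $b_t=\omega_t$. All these systems lie in $\mathcal M$, and system $0$ is the mixture over uniform $\omega$.

*The variance gap.* Under $\omega$,
$$
\mathbb E[Y_t\mid s_1,\dots,s_T]=\tfrac12\gamma^j\omega_t\mathbf 1\{t>j\}\prod_{i\in A}s_{t-i}. \tag{5}
$$
Thus $\mu_\omega=\frac12\gamma^j\widehat w(A)\sum_{t>j}\omega_t$, and $\operatorname{Var}(\mu_\omega)\ge cT\|w\|^2$ for large $T$ in the subsequence.

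Under system $0$, the rewards are i.i.d. uniform signs independent of the assignments. So $V_0=\sum_t\mathbb EW_t^2\le T\|w\|^2$. By Lemma 3, condition 1 fails. ∎

### B.3 Proof of Theorem 3

Rescale so that $w_j=1$. Constants in this proof depend only on $\sigma$.

**Part (a).** Put $\rho=\sqrt{t_{\rm mix}/k}\,\log k$. We may assume that $\eta\le1/2$ and that $\rho$ is below a small constant. Then $t_{\rm mix}\le k$, $2k^4\le T$ and $\lambda^k\le k^{-3}$. By Proposition 1, it suffices to prove $e\le C\rho$.

*Step 1: martingale decomposition.* Define
$$
h_u(x)=\sum_{v=u}^T\big(\mathbb E[Y_v\mid X_u=x]-\mathbb EY_v\big),\qquad D_u=Y_u-\mathbb EY_u+h_{u+1}-h_u .
$$
Here $h_u$ abbreviates $h_u(X_u)$, conditioning on $X_u=x$ means starting the chain there, and $Y_u=h_u=D_u=0$ for $u>T$. Then $|h_u(x)|\le2t_{\rm mix}$, $|D_u|\le6t_{\rm mix}$ and $\mathbb E[D_u\mid\mathcal F_{u-1}]=0$.

Let $q_u=\mathbb ED_u^2$ and $q=\sum_uq_u$. By Assumption 2, $q_u\ge\sigma^2$ for $u\le T$. By (3),
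$$
\mathbb Eh_{u+1}^2\le t_{\rm mix}\,\mathbb E\operatorname{Var}(h_{u+1}\mid X_u)\le t_{\rm mix}(\sqrt{q_u}+1)^2 .
$$
Together with $|h_1|\le2t_{\rm mix}$, this gives $\sum_u\mathbb Eh_u^2\le Ct_{\rm mix}q$.

Let $m_u=\mathbb EG_u$ and $G_u^*=m_u+\sum_{v=u+1}^{u+k}D_v$. Telescoping gives
$$
G_u-G_u^*=h_u+D_u-h_{u+k+1},\qquad \sum_u\mathbb E(G_u-G_u^*)^2\le Ct_{\rm mix}q. \tag{6}
$$
With $k_v=\min(k,v-1)$, put
$$
V^*=\sum_u\mathbb E(G_u^*)^2=\sum_vm_v^2+\sum_vk_vq_v .
$$
We have $\sum_{v\le k}q_v\le36k^3\le C\sum_{v>k}q_v$, so $V^*\ge ckq$. Hence $t_{\rm mix}q\le C\rho^2V^*$. Since $\mathbb E[s_uG_u^*]=0$, (6) gives
$$
\big|\sqrt{\overline V}-\sqrt{V^*}\big|+|\mathbb ES|/\sqrt T\le C\rho\sqrt{V^*}. \tag{7}
$$

*Step 2: the remainder.* Let $S^*=\sum_us_uG_u^*$. By (6), $S-S^*$ consists of three sums, and each has variance at most $Ct_{\rm mix}q$.

- The sum $\sum_us_uh_u$ is a martingale, with variance $\sum_u\mathbb Eh_u^2$.
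- The sum $\sum_us_uD_u$ is covered by Lemma 2 with $j=0$.
- In $\sum_us_uh_{u+k+1}$, replace $X_{u+k+1}$ by $X_{u+k+1}^{(u+1)}$. The new terms are orthogonal. Each differs from the original by at most $4t_{\rm mix}\lambda^{k/2}$ in $L^2$. By Lemma 2, the sum of the differences has variance at most $CkTt_{\rm mix}^2\lambda^k\le CT\le Cq$.

Therefore
$$
\big|\sqrt V-\operatorname{sd}(S^*)\big|\le C\rho\sqrt{V^*}. \tag{8}
$$

*Step 3: the main term.* Let $L_v=s_{v-1}+\dots+s_{v-k_v}$. Then $S^*=\sum_v(s_vm_v+D_vL_v)$ is a sum of martingale differences, so
$$
\operatorname{Var}(S^*)=\sum_v\big(m_v^2+2m_v\mathbb E[A_vL_v]+\mathbb E[Q_vL_v^2]\big),
$$
where $A_v=\mathbb E[s_vD_v\mid X_v]$ and $Q_v=\mathbb E[D_v^2\mid X_v]$.

Let $n=\lceil3t_{\rm mix}\log k\rceil\le k$, so that $\gamma^n\le k^{-3}$. Split $L_v=L_v'+L_v''$, where $L_v'$ contains the signs at lags at most $n$. Conditioning on the signs in $L_v''$ changes the law of $X_v$ by at most $\gamma^n$ in total variation. Since $|A_v|\le6k$ and $0\le Q_v\le36k^2$,
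$$
|\mathbb E[A_vL_v'']|\le C,\qquad \big|\mathbb E[Q_vL_v''^2]-k_vq_v\big|\le nq_v+C .
$$
For the recent signs, Cauchy–Schwarz gives $|\mathbb E[A_vL_v']|\le\sqrt{nq_v}$. Hoeffding's inequality gives $\mathbb P(L_v'^2>8n\log k)\le2k^{-4}$, so
$$
\mathbb E[Q_vL_v'^2]\le8nq_v\log k+72\le C\rho^2kq_v .
$$
Applying Cauchy–Schwarz to $\mathbb E[Q_vL_v'L_v'']$, we obtain
$$
\big|\mathbb E[Q_vL_v^2]-k_vq_v\big|\le C\rho kq_v,\qquad \big|m_v\mathbb E[A_vL_v]\big|\le C\rho(m_v^2+kq_v).
$$
Thus $|\operatorname{Var}(S^*)-V^*|\le C\rho V^*$. With (7) and (8), this proves $e\le C\rho$.

**Part (b).** Let the state be a sign $b_t$, and let the reward be $\pm1$ with mean $b_ts_t/2$. In system $0$, the sign starts uniform, is kept with probability $\gamma$, and is otherwise redrawn uniformly. In system $\omega$, $b_t=\omega_t$ is deterministic. Draw $\omega$ from the law of $(b_t)$ in system $0$, so that system $0$ is the mixture.

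Then $\mu_\omega=\frac12\sum_t\omega_t$. Since $T\ge t_{\rm mix}$ for large $T$,
$$\operatorname{Var}(\mu_\omega)=\tfrac14\sum_{u,v}\gamma^{|u-v|}\ge cTt_{\rm mix}.$$
Under $\omega$, we have $S=\sum_tY_tL_t+\sum_ts_tY_t$. The first sum is a martingale and the second has independent terms, so $V_\omega\le2T(k+1)$. Along a subsequence with $k/t_{\rm mix}$ bounded, it follows that $\operatorname{Var}(\mu_\omega)\ge cV_0$. Apply Lemma 3. ∎

### B.4 Proof of Theorem 4

**Part (a).** The length bound follows from $|G_u|\le2(k+1)$. We have $\kappa,\eta\to0$ and $\operatorname{sd}(\widehat\tau_w)\ge c\sqrt{k/T}$. By Theorem 1, it suffices to show that the bias is $O(T^{-1/2})$.

Differentiating the assignment probabilities gives
$$J'(1/2)=\frac2T\sum_{u\le t}\mathbb E[s_uY_t].$$
Assumption 1 gives $|\mathbb E[s_uY_{u+j}]|\le\gamma^{j-1}$ for $j\ge1$. The bias for $J'(1/2)$ is therefore at most $2t_{\rm mix}\gamma^k=O(1/T)$.

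For the GATE, Theorem 1 of Johari et al. (2025) states that, under Assumption 1 and $|Y_t|\le1$,
$$|\mathbb E\widehat\tau_w-\tau|\le C\big(\delta^2t_{\rm mix}^2+\delta t_{\rm mix}\gamma^k\big).$$
This is $O(T^{-1/2})$ when $\delta\le T^{-1/4}$.

**Part (b).** We hide a delayed effect behind a baseline that changes between blocks. Set
$$
g=\gamma/2,\qquad \delta_0=T^{-1/3},\qquad h=\Big\lfloor\frac{\log T}{200\log(1/g)}\Big\rfloor,\qquad \Delta=\frac{c_0h}{\sqrt T},
$$
where $c_0$ is a small constant. Divide time into $n=\lfloor T/(2h+1)\rfloor$ blocks of length $2h+1$.

*The priors.* For $\theta=\pm1$ we define a random system. For each block, independently draw $I$ uniformly from $\{1,\dots,h\}$, and draw $\beta$ with density $\varphi(\beta)=2\cos^2(\pi\beta)$ on $[-1/2,1/2]$. Also draw i.i.d. uniform signs $\omega_t$ for all $t$. These draws determine the kernels.

The state is $(\omega_ta_t,b_t)\in\{\pm1\}^2$, and the reward is $\pm1$ with mean $b_t/2$. Given the current state and assignment, the next values of $a$ and $b$ are independent signs. At position $i$ of a block, their means are as follows.

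- The next $a$ has mean $\delta_0s_I$ if $i=I$, mean $ga_i$ if $I<i\le2h$, and mean zero otherwise.
- The next $b$ has mean $\beta+\theta\Delta_ia_i$ if $h<i\le2h$, and mean zero otherwise. Here $\Delta_i=\Delta/(\delta_0g^{i-I-1})$.

The initial state and the states after the last block are uniform. Since $g^{-2h}\le T^{1/100}$, we have $2h\max_i\Delta_i\le T^{-1/7}$ for large $T$. Rows of each kernel are then within $g+\max_i\Delta_i\le\gamma$ of each other, and the kernel deviation is $\delta_0$. So every such system is in the stated class.

Given the assignments, each of the last $h$ rewards of a block has mean $(\beta+\theta\Delta s_I)/2$. All other rewards have mean zero. Hence $J$ is affine, and for every draw
$$
\tau=J'(1/2)=\theta nh\Delta/T. \tag{9}
$$

*The mixtures are close.* After averaging over $\omega$, the first state coordinates are i.i.d. uniform and independent of the remaining data. The blocks are independent. Within a block, the data depend on $\theta$ only through the conditional law $p_\theta(b\mid s)$ of the last $h$ values of $b$.

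Index these values by the transition $i$ that produces them. Put
$$\pi_\beta(b)=\prod_i\frac{1+\beta b_i}2,\qquad p(b)=\int\pi_\beta(b)\varphi(\beta)\,d\beta .$$
Then
$$
p_\theta(b\mid s)=\mathbb E_{I,\beta}\left[\pi_\beta(b)\ \mathbb E\Big(\prod_i\Big(1+\theta\Delta_ia_i\frac{b_i}{1+\beta b_i}\Big)\ \Big|\ s,I\Big)\right],
$$
where the inner expectation is over the path of $a$. In particular, $p_\theta\ge p/2$ for large $T$.

Expand the product. Terms of even degree cancel in $p_+-p_-$. By sign symmetry, a product of an odd number of the $a_i$ has conditional mean at most $\delta_0$ in absolute value. The linear term is
$$\theta\Delta s_I\sum_i\frac{b_i}{1+\beta b_i}=\theta\Delta s_I\,\partial_\beta\log\pi_\beta(b).$$
Write $\bar s=h^{-1}\sum_{i\le h}s_i$ and integrate by parts in $\beta$:
$$
p_+(b\mid s)-p_-(b\mid s)=-2\Delta\bar s\int\pi_\beta(b)\varphi'(\beta)\,d\beta+O(\delta_0T^{-3/7})\,p(b).
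$$
By Cauchy–Schwarz,
$$\sum_b\frac{\big(\int\pi_\beta(b)\varphi'(\beta)\,d\beta\big)^2}{p(b)}\le\int\frac{\varphi'^2}{\varphi}<\infty .$$
Also $\mathbb E\bar s^2=1/h$. The $\chi^2$ divergence for one block is therefore at most $C(\Delta^2/h+T^{-2/3-6/7})$.

Summing over blocks, the Kullback–Leibler divergence between the mixtures is at most $Cc_0^2+o(1)$. By Pinsker's inequality, a small $c_0$ makes their total variation distance at most $(1-2\alpha)/2$.

*Conclusion.* Under either mixture, a valid interval contains both values in (9) with probability at least $(1-2\alpha)/2$. These values are at least $c\log T/\sqrt T$ apart. The expected length under the mixture, and hence under some system, is at least of this order. ∎

### B.5 Proof of Theorem 5

Put $a_T=T\|w\|^2$. Since $B\ge\|w\|$, condition (2) gives $k=o(T)$ and $k^3B^2\sqrt T=o(a_T)$. Define
$$
\widetilde G_u^0=\sum_{\ell<j\le\min(k,T-u)}w_jY_{u+j}^{(u+1)},\qquad \psi_u^0=s_u(\widetilde G_u^0-f_u),\qquad r_u=\psi_u-\psi_u^0 .
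$$
Lemma 1 and Cauchy–Schwarz give $\|r_u\|_2\le C\lambda^{\ell/2}\|w\|$.

Each $\psi_u^0$ is $\mathcal F_{u+k}$-measurable and has mean zero given $\mathcal F_{u-1}$. Let $N_v=\mathbb E[\sum_u\psi_u^0\mid\mathcal F_v]$, with predictable variation $\langle N\rangle$ at time $T$. Its increments are
$$
d_v=\sum_{u=\max(1,v-k)}^vd_{u,v},\qquad d_{u,v}=\mathbb E[\psi_u^0\mid\mathcal F_v]-\mathbb E[\psi_u^0\mid\mathcal F_{v-1}],
$$
and $\|d_{u,v}\|_4\le4B$.

*Step 1: approximation.* By Lemma 2, the contribution of lags $j\le\ell$ to $S$ has variance at most $C\ell T\sum_{j\le\ell}\|w_j\|_2^2=o(a_T)$. Likewise, $\operatorname{Var}(\sum_ur_u)\le Ck\lambda^\ell a_T=o(a_T)$. Hence
$$
T(\widehat\tau_{w,f}-\mathbb E\widehat\tau_w)=N_T+o_p(\sqrt{a_T}). \tag{10}
$$

*Step 2: no baseline removes the reward noise.* Group $\sum_us_u\widetilde G_u^0$ by reward time as $\sum_vH_v$, where
$$H_v=\sum_{\ell<j\le\min(k,v-1)}s_{v-j}w_jY_v^{(v-j+1)}.$$
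Only $H_v$ involves $U_v$. Let $\overline H_v$ be $H_v$ with $U_v$ averaged out. Averaging out $U_v$ in $d_v$ then changes it by exactly $H_v-\overline H_v$. Therefore
$$
\mathbb E[d_v^2\mid\mathcal F_{v-1}]\ge\zeta_v:=\mathbb E[(H_v-\overline H_v)^2\mid\mathcal F_{v-1}].
$$
Replacing every restarted reward in $H_v$ by $Y_v$ costs at most $C\lambda^{\ell/2}\|w\|$ in $L^2$. Assumption 2 and (2) thus give $\mathbb E\zeta_v\ge(\sigma^2-o(1))\|w\|^2$, uniformly in $v>k$.

By Lemma 2, $\operatorname{Var}(\sum_v\zeta_v)\le CkTB^4=o(a_T^2)$. Hence $\langle N\rangle\ge\sigma^2a_T/2$ with probability tending to one.

*Step 3: estimating the predictable variation.* Expand
$$
Q:=\sum_{|u-v|\le k}\psi_u^0\psi_v^0=\sum_{|u-v|\le k}\ \sum_{a=u}^{u+k}\ \sum_{b=v}^{v+k}d_{u,a}d_{v,b}.
$$
The terms with $a=b$ sum to $\sum_ad_a^2$. The other terms, grouped by $\max(a,b)$, are martingale differences, and each group has $O(k^3)$ terms. The variables $d_a^2-\mathbb E[d_a^2\mid\mathcal F_{a-1}]$ are also martingale differences. Thus
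$$\|Q-\langle N\rangle\|_2\le Ck^3B^2\sqrt T=o(a_T).$$

It remains to replace $\psi^0$ by $\psi$. The variables $d_v+s_vf_v$ are the martingale increments of $\sum_us_u\widetilde G_u^0$. By orthogonality, this sum has variance $\sum_u\mathbb E(\widetilde G_u^0)^2\le(k+1)a_T$. Since
$$f_v^2\le2\mathbb E[d_v^2\mid\mathcal F_{v-1}]+2\mathbb E[(d_v+s_vf_v)^2\mid\mathcal F_{v-1}],$$
we get $\sum_vf_v^2\le2\langle N\rangle+O_p(ka_T)$.

Write $|\cdot|$ for the Euclidean norm over $u$. By Step 2, $|\psi^0|^2=O_p(k)\langle N\rangle$ and $|r|^2=O_p(\lambda^\ell)\langle N\rangle$. Consequently,
$$
|T^2\widehat\sigma_f^2-Q|\le(2k+1)\big(2|\psi^0||r|+|r|^2\big)=O_p(k^{3/2}\lambda^{\ell/2})\langle N\rangle .
$$
By (2), $T^2\widehat\sigma_f^2/\langle N\rangle\to1$ in probability.

*Step 4: normality.* Under (a), Lemma 2 gives $\operatorname{Var}(T^2\widehat\sigma_f^2)\le Ck^3TB^4=o(a_T^2)$. By Steps 2 and 3, (b) then holds with $v_T=\mathbb E\widehat\sigma_f^2$.

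Under (b), $\langle N\rangle/(T^2v_T)\to1$ in probability, and $T^2v_T\ge ca_T$ for large $T$. Also $\sum_v\mathbb Ed_v^4\le CTk^4B^4=o(a_T^2)$.

The martingale central limit theorem (Hall and Heyde, 1980, Corollary 3.1) gives a standard normal limit when the predictable variation tends to one in probability and the Lindeberg condition holds. The fourth-moment bound implies that condition, so $N_T/(T\sqrt{v_T})\Rightarrow\mathcal N(0,1)$. Combine this with (10). ∎

## Appendix C. Proof of Propositions and Corollaries

### C.1 Proof of Proposition 1

Let $m=k+t_{\rm mix}\log T$. Since $\eta\le1/2$, we have $k\le T/2$. Conditioning on all states and assignments gives
$$
V\ge\sigma^2\sum_t\mathbb EW_t^2\ge\sigma^2T\|w\|^2/2 .
$$
Each $W_t$ is a conditional expectation of a copy of $W$, so $\|W_t\|_p\le\|W\|_p$.

*Normality.* Let $n=\lceil20t_{\rm mix}\log T\rceil$. Obtain $S'$ from $S=\sum_tW_tY_t$ by replacing $Y_t$ with $Y_t^{(t-n)}$ for $t>n$. By Lemma 1,
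$$\mathbb P(S\ne S')\le T^{-9},\qquad \|S-S'\|_2\le2T^{-4}\|w\|.$$
The summands of $S'$ are $(n+k)$-dependent.

We use Theorem 2.6 of Chen and Shao (2004). For centered $d$-dependent variables $\zeta_t$ whose sum has variance one, it bounds the Kolmogorov distance from $\Phi$ by $75(10d+1)^2\sum_t\mathbb E|\zeta_t|^3$. Since $\mathbb E|W|^3\le\sqrt K\|w\|^3$, the bound for standardized $S'$ is $Cm^2\sqrt{K/T}=C\sqrt\eta$. Passing from $S'$ to $S$ adds $O(T^{-4})$. Hence
$$
\sup_x\big|\mathbb P(S-\mathbb ES\le x\sqrt V)-\Phi(x)\big|\le C\sqrt\eta. \tag{11}
$$

*Concentration.* Burkholder's inequality applied to (1) gives $\sum_j\|w_j\|_4^4\le C\,\mathbb EW^4$. So $\mathbb EG_u^4\le C(k+1)^3K\|w\|^4$. By Lemma 2,
$$\operatorname{Var}\Big(\sum_uG_u^2\Big)\le Cm^4KT\|w\|^4\le C\eta V^2.$$
Since $T^2\widehat\sigma^2=\sum_uG_u^2-S^2/T$,
$$
\left|\frac{T^2\widehat\sigma^2}V-1\right|\le2e+\frac{|\sum_uG_u^2-\overline V|}V+\frac{2(S-\mathbb ES)^2}{TV}.
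$$
By Chebyshev's inequality and $\eta\ge1/T$, the last two terms are both at most $\eta^{1/3}$ with probability at least $1-C\eta^{1/3}$. This is the variance conclusion.

The distributional conclusion follows from (11), because $\sup_x|\Phi(x\sqrt{1\pm a})-\Phi(x)|\le Ca$ for $0\le a\le1/2$. If $2e+2\eta^{1/3}>1/2$, that conclusion is trivial. ∎

### C.2 Proof of Proposition 2

Let
$$G_u^0=\sum_{j=1}^{\min(k,T-u)}w_jY_{u+j}^{(u+1)},\qquad S^0=\sum_us_uG_u^0 .$$
The return $G_u^0$ is a function of $\epsilon_{u+1},\epsilon_{u+2},\dots$. As shown in Section 4, it follows that
$$
\mathbb ES^0=0,\qquad \operatorname{Var}(S^0)=V^0:=\sum_u\mathbb E(G_u^0)^2 .
$$
Write $s_u(G_u-G_u^0)=\sum_jr_{u,j}$, where
$$r_{u,0}=s_uw_0Y_u,\qquad r_{u,j}=s_uw_j\big(Y_{u+j}-Y_{u+j}^{(u+1)}\big)\quad(j\ge1).$$
Lemma 1 holds conditionally on the assignments, so $\|r_{u,j}\|_2\le C\lambda^{j/2}\|w_j\|_2$. The triangle inequality gives
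$$
\big|\sqrt{\overline V}-\sqrt{V^0}\big|+|\mathbb ES|/\sqrt T\le C\kappa\sqrt T\|w\| .
$$
Each $r_{u,j}$ is a function of $X_u,\epsilon_u,\dots,\epsilon_{u+j}$. Applying Lemma 2 separately for each $j$,
$$
\big|\sqrt V-\sqrt{V^0}\big|\le\sum_j\operatorname{sd}\Big(\sum_ur_{u,j}\Big)\le C\sqrt T\sum_j\sqrt{j+1}\,\lambda^{j/2}\|w_j\|_2=C\kappa\sqrt T\|w\| .
$$
Adding the last two bounds completes the proof. ∎

### C.3 Proof of Corollary 1

For each finite nonempty $A$, take the register system of Appendix B.2 with $\omega_t\equiv1$. It is time-homogeneous. Put $j=\max A$ and $c_T=\frac12\gamma^j(1-j/T)$. By (5),
$$
\mathbb E\widehat\tau_w=c_T\widehat w(A),\qquad \tau=2c_T\mathbf 1\{|A|\text{ odd}\},\qquad J'(1/2)=2c_T\mathbf 1\{|A|=1\}.
$$
Under either hypothesis, every $\widehat w(A)$ therefore converges, and the limit is $2$ for singletons. By (4), each $\|w_j\|_2^2$ converges to a finite limit of at least $4$. Hence $\|w\|\to\infty$, and condition 3 of Theorem 2 holds. ∎

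### C.4 Proof of Corollary 2

The conditions give $k\to\infty$ and $k=O(\log T)$. Since $K=2^k$, we have $\eta\to0$. Each $\|w_j\|_2$ is eventually constant while $\|w\|\to\infty$, so $\kappa\to0$.

The mean $\mathbb E[W_tY_t]$ is the difference in expected reward between two policies. Both follow the experiment before time $\max(1,t-k)$. From then on, one always treats and the other never does. By Assumption 1, $|\mathbb E\widehat\tau_w-\tau|\le4\gamma^k$.

Proposition 1 gives $\operatorname{sd}(\widehat\tau_w)\ge c\sqrt{2^k/T}$. The second condition on $k$ therefore makes the bias negligible relative to the standard deviation, uniformly over $\mathcal M$. Theorem 1 gives the coverage statement.

Finally, $\mathbb E\widehat\sigma^2\le T^{-1}\big(\sum_j\|w_j\|_2\big)^2\le C2^k/T$, which bounds the expected length. ∎
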